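# On the Capacity of Shallow Neural Networks for Randomly Masked Subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network is trained through randomly masked subnetworks, each subnetwork is asked to fit the data with weights that it shares with the others. We ask how many of these demands can be met at once. Consider a single hidden-layer ReLU network with $m$ neurons, Bernoulli masks, and $n$ fixed samples in $\mathbb{R}^d$, and let $m\to\infty$. We prove that the number of subnetworks that can interpolate simultaneously is asymptotic to $m/2$ for linearly independent inputs. For inputs in general position and generic labels it is $md/n$, up to a factor tending to one as $n/d$ grows. Neither value depends on the dropout rate. For arbitrary data, we determine the number up to a factor $O(\log d)$.

We then show that masked training can fit linearly many subnetworks. If the workers recycle a pool of $N$ masks and $m=\Omega(N)$, the loss of every subnetwork in the pool converges linearly to zero. There is no error neighborhood, and the width does not depend on the number of iterations.

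## 1 Introduction

Dropout and several distributed training protocols repeat one routine: draw masks over the hidden neurons, train the resulting subnetworks, and merge the updates. Liao & Kyrillidis (2022) analyze this routine on shallow ReLU networks. They show that each sampled subnetwork has a positive definite neural tangent kernel (NTK), at a width only logarithmic in the number of masks. Each subnetwork is therefore trainable on its own. Nevertheless, in their experiments the loss jumps whenever the masks are redrawn. Their guarantees stop at an error neighborhood and need a width that grows with the number of iterations. The subnetworks compete for the same weights, which suggests the following question:

> *How many randomly masked subnetworks can fit the data at the same time, using one shared set of weights?*

We call this number the *mask capacity*.

**Challenges.** $i)$ Counting equations does not give an upper bound, because all subnetworks have the same labels. Replicate each neuron of a small interpolating network. The exponentially many masks that keep a prescribed number of copies of each neuron then compute the same function. Such redundant solutions must be ruled out for random masks. $ii)$ The output of a neuron has a fixed sign, and the classical way to handle this wastes half of the neurons. $iii)$ Any two masks overlap heavily, so the kernel that couples $N$ subnetworks has condition number of order $N$. Yet at linear width we must allow a constant fraction of the neurons to change their activation patterns.

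**Motivation and connection to existing methods.** Masksembles (Durasov et al., 2021) trains an ensemble inside one network by reusing a fixed list of masks. Rolling sub-model training (Alam et al., 2022) also cycles through a finite list. The capacity tells us how long a list of independent random masks can be before its members must compromise.

**Contributions.**

- We characterize the capacity of every dataset, up to a factor $O(\log d)$, by the width of its smallest interpolating network.
- We find the sharp constant for linearly independent inputs, and for generic data with $n\gg d$.
- We prove that the algorithm of Liao & Kyrillidis (2022), run on a pool of masks, reaches zero loss at a width linear in the pool size. This order is optimal.

**Main statement** (*Informal*). *A ReLU network of width $m$ holds $m/2$ random interpolating subnetworks when $n\le d$, and $md/n$ of them when $n\gg d$. Masked training fits a pool whose size is a constant multiple of $m$, at a linear rate.*

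## 2 Related Works

**Training with Masks.** Mianjy & Arora (2020) study dropout for classification in the lazy regime. Chizat et al. (2025) classify its mean-field limits. Shulgin & Richtárik (2023) identify an irreducible bias of subnetwork training on quadratics. Deng et al. (2025) analyze a finite, shuffled list of sub-models on smooth objectives. They obtain convergence up to a residual error, or to a stationary point of the masked objective. *We determine when the masked objective of a ReLU network can vanish, and prove that training can make it vanish.*

**Memorization Capacity.** For a single network, order $n/d$ neurons memorize points in general position (Baum, 1988; Bubeck et al., 2020). The constant $1/2$ is familiar from random linear systems with sign constraints (Wendel, 1962; Cover, 1965; Clopath & Brunel, 2013). Our result for independent inputs is a version of that phenomenon for $0/1$ matrices. Podlaski et al. (2025) study random gating in associative memories, with different patterns stored in each context. *In our problem all gates share one target, and for $n>d$ the samples are coupled nonlinearly.*

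**Partitions of Random Points.** Tverberg (1966) partitions points in $\mathbb{R}^N$ into sets of about $N$ points whose convex hulls meet, but the common point cannot be prescribed. De Loera & Hogan (2019) obtain the center of symmetry as the common point by applying Wendel's formula to each part. In high dimension this takes $2N$ points per part. *Our Lemma 3 uses $(1+o(1))N$ points per part as the number of parts grows.*

## 3 Training with a Pool of Masks

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The rows of $X\in\mathbb{R}^{n\times d}$ are the inputs $x_i$, and $y\in\mathbb{R}^n$ holds the labels.

**Assumption 1.** The inputs are unit vectors, no two are parallel, and $y\ne0$.

**Assumption 2.** The mask entries $B_{lr}$, for $l\ge1$ and $r\in[m]$, are $\mathrm{Bern}(\xi)$ with $0<\xi<1$. The output weights $a_r$ are uniform on $\{\pm1\}$ and are not trained. All these variables are independent.

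With $\sigma$ the ReLU and $W=(w_1,\dots,w_m)$, subnetwork $l$ outputs
$$f_l(W)=\frac1{\sqrt m}\sum_{r=1}^m B_{lr}\,a_r\,\sigma(Xw_r)\in\mathbb{R}^n .$$

**Definition 1.** The *mask capacity* $N^*$ is the supremum of those $N$ for which some $W$ satisfies $f_1(W)=\dots=f_N(W)=y$.

Let $D(w)=\mathrm{diag}(\mathbb{I}\{Xw\ge0\})$. A *pattern* is a matrix $D(w)$ such that $Xw$ has no zero entry. Its *pattern space* is $V_D=\mathrm{range}(DX)$. Every vector $\sigma(Xw)$ lies in some pattern space.

**Definition 2.** The *pattern number* $\rho$ is the least number of pattern spaces whose sum contains $y$.

It is finite by Property 1 in Appendix A. For large $T$, a pattern $D(w)$ satisfies $D(w)Xv=\sigma(X(Tw+v))-\sigma(TXw)$. Hence the smallest interpolating network, with output signs chosen freely, has between $\rho$ and $2\rho$ neurons.

The training scheme is that of Liao & Kyrillidis (2022), with the mask distribution taken uniform on a pool.

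> **Algorithm 1: Masked Training with a Pool of $N$ Masks**
>
> Initialize $w_{0,r}\sim\mathcal N(0,\kappa^2I)$ independently. For $k=0,1,\dots$:
> 1. Each of $p$ workers independently draws $l$ uniformly from $[N]$.
> 2. Starting at $W_k$, it takes $\tau$ gradient steps of size $\eta$ on $\frac12\|f_l(W)-y\|^2$.
> 3. Each $w_{k+1,r}$ is the average of the results of the workers whose masks contain $r$. If there are none, $w_{k+1,r}=w_{k,r}$.

## 4 Capacity and Convergence on Two-Layer ReLU Networks

### 4.1 Capacity under Bernoulli Masks

In this subsection the data and $\xi$ are fixed and $m\to\infty$. "With high probability" means with probability tending to one.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$, with high probability*
$$\frac{1-\varepsilon}{2\rho}\le\frac{N^*}{m}\le(1+\varepsilon)\min\left\{\frac12,\ \frac{2+\ln d}{\rho}\right\}.$$

One could pack order $m/\rho$ disjoint copies of the smallest interpolating network into $m$ neurons. Theorem 1 says that random, heavily overlapping masks do as well up to a constant factor, and at most logarithmically better.

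For linearly independent inputs, $D=I$ is a pattern and $V_I=\mathbb{R}^n$. Thus $\rho=1$ and the two bounds meet.

**Corollary 1.** *If the inputs are linearly independent, then $N^*/m\to1/2$ in probability.*

With many samples, the cost of the sign constraints disappears.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\varepsilon\in(0,1)$.*

*(a) For every $X$ and Lebesgue-almost every $y$, with high probability $N^*\le(1+\varepsilon)\,md/n$.*

*(b) There is $q_0$, depending only on $\varepsilon$, with the following property. If $n\ge q_0d$ and every $d$ inputs are linearly independent, then for every $y$,*
$$\liminf_{m\to\infty}\ \mathbb{P}\big(N^*\ge(1-\varepsilon)\,md/n\big)\ge1-\varepsilon .$$

So each pair of a mask and a sample costs asymptotically one weight, even though all masks share the same labels. The proofs are in Appendices B and C. They proceed as follows.

1. A net argument shows that a dimension count holds in every quotient of the space spanned by the neurons' outputs. Suitable quotients give the upper bounds.
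2. A group of neurons whose signed mask columns positively span $\mathbb{R}^N$ can deliver any vector of one pattern space to all $N$ subnetworks.
3. Finding such a group takes $2N$ random columns, but only about $N$ are used. The others become biased. We recycle them, and show that the accumulated bias is a martingale.

### 4.2 Convergence to Zero Loss at Linear Width

**Theorem 3.** *Let Assumptions 1 and 2 hold. Fix $\kappa>0$, integers $p,\tau\ge1$, and $0<\eta\le1/(16n\tau)$. There are $C,c>0$, independent of $N$, $m$ and $\delta$, with the following property. For all $N\ge1$, $\delta\in(0,1)$ and*
$$m\ge CN/\delta,$$
*with probability at least $1-\delta$ the iterates of Algorithm 1 converge, and*
$$\max_{l\in[N]}\|f_l(W_k)-y\|^2\le\frac{CN}{\delta}\,e^{-ck/N}\qquad\text{for all }k\ge0 .$$

**Remark.** By Theorem 1, the width cannot be sublinear in $N$. The same loss bound holds for the whole network when each neuron is scaled by its frequency in the pool, since that network is the average of the $f_l$. Taking $\tau=1$ gives dropout ($p=1$) and multi-sample dropout ($p>1$) with recycled masks. The constants depend on the data. Unlike those of Liao & Kyrillidis (2022), they are not claimed to be polynomial in $n$.

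The proof, in Appendix D, has three parts.

1. The *joint NTK*, indexed by pairs of a mask and a sample, is positive definite at linear width. Its diagonal blocks are the masked NTKs of Liao & Kyrillidis (2022).
2. A neuron's displacement is bounded by the oscillation of its accumulated residual, however often its pattern changes.
3. Pattern changes perturb all subnetworks in nearly the same way. We absorb this common part into the potential function, and the remainder is small.

## 5 Conclusion

A shallow ReLU network holds linearly many random interpolating subnetworks, and recycling a pool of linear size lets masked training fit all of them. Three gaps remain: the factor $\ln d$ in Theorem 1, the exact capacity at intermediate $n/d$, and the fraction of the capacity that gradient methods reach. Our upper bounds concern exact interpolation. They do not prevent larger pools from being fitted approximately.

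## A Preliminary and Definition

We use the following published results.

**Property 1** (Du et al., 2019). Under Assumption 1, $\mathbb{E}[D(w)XX^\top D(w)]\succ0$ for standard Gaussian $w$. Equivalently, $\sum_D DXX^\top D\succ0$, where the sum is over patterns.

**Property 2** (Vershynin, 2018, Theorems 4.4.5 and 4.6.1). Each of the following holds with probability at least $1-2e^{-t^2}$. An $N\times M$ matrix with independent centered entries bounded by one has norm at most $C(\sqrt N+\sqrt M+t)$. An $M\times N$ matrix with independent isotropic rows of sub-Gaussian norm at most $K$ has least singular value at least $\sqrt M-CK^2(\sqrt N+t)$.

**Property 3** (Wendel, 1962). The convex hull of $M$ i.i.d. vectors with a symmetric density on $\mathbb{R}^N$ misses the origin with probability $\mathbb{P}(\mathrm{Bin}(M-1,\frac12)<N)$. Also, $m$ hyperplanes cut $\mathbb{R}^q$ into at most $\sum_{i\le q}\binom mi$ regions.

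**Property 4** (Bentkus, 2005). Let $Y_r\in\mathbb{R}^j$ be independent and centered, with covariances summing to $I$. On every convex set, the law of $\sum Y_r$ differs from the standard Gaussian by at most $C_j\sum\mathbb{E}\|Y_r\|^3$.

**Property 5** (Blumer et al., 1989). Consider a class of VC dimension at most $v$, and $M\ge\max\{v,8/u\}$ i.i.d. points. The probability that they all miss some member of measure at least $u$ is at most $2(2eM/v)^v2^{-uM/2}$.

**Property 6** (Mecke equation; Last & Penrose, 2017). Let $\Pi$ be a Poisson process of intensity $\Lambda$ and let $F\ge0$. Then $\mathbb{E}\sum_{z}F(z,\Pi\setminus z)=\int\mathbb{E}F(z,\Pi)\,\Lambda^{j}(dz)$, where $z$ ranges over ordered $j$-tuples of distinct points of $\Pi$.

Let $B\in\{0,1\}^{N\times m}$ hold the first $N$ masks and let $b_r$ be its columns. Put
$$G=B-\xi\mathbf 1\mathbf 1^\top,\qquad g_r=a_rb_r .$$
A set $P\subset[m]$ is *balanced* if $0\in\mathrm{conv}\{g_r:r\in P\}$.

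The *smoothed columns* are obtained by adding to each $g_r$ an independent uniform vector from a small centered ball. They are i.i.d. with a symmetric density. The $g_r$ take finitely many values, so we can choose the ball so small that $P$ is balanced whenever its smoothed columns have $0$ in their convex hull.

## B Proof of Theorem 1

**Lower bound.** Let $N=\lceil(1-\varepsilon)m/(2\rho)\rceil$. For large $m$, the first $\lfloor(1-\varepsilon/2)m\rfloor$ neurons contain $\rho$ disjoint blocks of size at least $(2+\varepsilon)N$. By Property 3, all of them are balanced with high probability. Lemma 2 then gives $N^*\ge N$.

**The bound $1/2$.** Let $N=\lceil\alpha m\rceil$ with $\frac12<\alpha<1$, and fix a small $\epsilon>0$. Put $E=\{s\in\mathbb{R}^m:Bs\in\mathbb{R}\mathbf 1\}$ and $q=\dim E\ge m-N$. By Lemma 1, with high probability every nonzero $s\in E$ has at most
$$m-(1-\epsilon)N\le q+\epsilon N$$
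zero entries. Some nonzero vector of $E$ has $q-1$ zero entries, so $q\le m-(1-\epsilon)N+1$. Condition on such a $B$.

Suppose $W$ fits all $N$ masks, and pick $i$ with $y_i\neq0$. Then $(a_r\sigma(\langle w_r,x_i\rangle))_r$ is a nonzero element of the pointed cone $\{s\in E:a_rs_r\ge0\text{ for all }r\}$. Take $s$ on an extreme ray of this cone.

Among the zero coordinates of $s$, some $q-1$ are linearly independent as functionals on $E$. A small perturbation within $E$ gives these the strict signs $a_r$. A further perturbation puts $s$ in an open region of the arrangement cut on $E$ by the coordinates that do not vanish identically. Now $\mathrm{sign}(s_r)=a_r$ for all but $\epsilon N+1$ indices. By Property 3, the probability over $a$ that this is possible is at most
$$2^{-m}\sum_{i\le q}\binom mi\sum_{i\le\epsilon N+1}\binom mi .$$
Since $q/m\le1-\alpha+\epsilon+o(1)$ and $1-\alpha<\frac12$, this tends to zero for small $\epsilon$.

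**A subspace inequality.** Let $N=\lceil\alpha m\rceil$ with $\alpha>0$. Fix a small rational $\epsilon>0$ and put $\beta=(1-\epsilon)N$. Suppose $W$ fits all $N$ masks.

Let $S$ have rows $a_r\sigma(Xw_r)/\sqrt m$, and let $V_r$ be a pattern space containing row $r$. Then $BS=\mathbf 1y^\top$, so the row space $L$ of $S$ contains $y$. For a subspace $U\subset\mathbb{R}^n$, the images of the rows span $(U+L)/U$. The image of row $r$ lies in the image of $V_r\cap(U+L)$.

Apply Lemma 1 for all $j\le n$, with $J$ the number of patterns. With high probability, for every such $W$ and every $U$,
$$\sum_r\big[\dim(V_r\cap(U+L))-\dim(V_r\cap U)\big]\ge\beta\,\big[\dim(U+L)-\dim U\big].\tag{1}$$

**The bound $(2+\ln d)/\rho$.** We cover $L$ greedily, as in Wolsey (1982). Put $\alpha'=\beta/m$. Taking $U=0$ in (1) gives $\alpha'\le1$ and $\dim L\le d/\alpha'$.

For $U\subsetneq L$, inequality (1) provides an $r$ such that adding $V_r\cap L$ to $U$ multiplies its codimension in $L$ by at most $1-\alpha'$. Start from $U=0$. After $\lceil(\ln d)/\alpha'\rceil$ steps the codimension is at most $1/\alpha'$. Each further step lowers it by at least one. Since $y\in L$, we get $\rho\le(2+\ln d)/\alpha'$. This is impossible when $\alpha>(2+\ln d)/\rho$ and $\epsilon$ is small. ∎

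## C Proof of Theorem 2

**Part (a).** We use the maximal-subspace argument familiar from Harder–Narasimhan filtrations. For every finite list $V_1,\dots,V_m$ of pattern spaces and every rational $\beta$, fix a subspace of largest dimension among the maximizers of
$$\Phi(U)=\sum_r\dim(V_r\cap U)-\beta\dim U .$$
This selects countably many subspaces, depending only on $X$. Almost every $y$ lies in none of the proper ones. Fix such a $y$.

Suppose $W$ fits $N=\lceil\alpha m\rceil$ masks and (1) holds. Let $U$ be the subspace selected for its list and for $\beta=(1-\epsilon)N$. Inequality (1) says that $\Phi(U+L)\ge\Phi(U)$. By maximality, $L\subset U$. Hence $y\in U$, which forces $U=\mathbb{R}^n$. Therefore
$$md-\beta n\ge\Phi(\mathbb{R}^n)\ge\Phi(0)=0 .$$
This is impossible when $\alpha>d/n$ and $\epsilon$ is small.

**Part (b).** We first adapt the slab construction of Baum (1988). Take generic $u,v\in\mathbb{R}^d$ and let $w(\phi)=u\cos\phi+v\sin\phi$ for $\phi\in[0,\pi]$. Each $\langle w(\phi),x_i\rangle$ changes sign exactly once. The changes occur at distinct angles, because no two inputs are parallel.

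Group consecutive changes into $\lceil n/d\rceil$ blocks of size at most $d$. Let $D_0$ be the initial pattern and $D_t$ the pattern after block $t$. The matrix $(D_t-D_{t-1})X$ has independent rows $\pm x_i$ on block $t$ and zero rows elsewhere. Its range is therefore the coordinate subspace of that block. So $j=\lceil n/d\rceil+1$ pattern spaces sum to $\mathbb{R}^n$.

Let $N=\lceil(1-\varepsilon)md/n\rceil$ and $q=\lfloor(1+\varepsilon/3)n/d\rfloor-1$. For large $m$ we have $(q+1)N\le(1-\varepsilon/2)m$. If $q_0$ is large, then $q-q^{5/6}-1\ge j$ and $3q^{-1/6}\le\varepsilon$. Apply Lemma 3 to the first $(q+1)N$ smoothed columns. It gives $j$ disjoint balanced sets with probability at least $1-\varepsilon-o(1)$. Lemma 2 completes the proof. ∎

## D Proof of Theorem 3

Put $h=\eta\tau\le1/(16n)$. We will choose a large integer $A$, then a small $\epsilon$, then a small $\gamma$. Until Step 6, the constants $C,c$ depend only on the fixed quantities of the theorem, and not on $A,\epsilon,\gamma$.

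Let $D_r=D(w_{0,r})$ and define
$$\xi_r=\frac1N\sum_lB_{lr},\qquad\Gamma_{lr}=B_{lr}-\xi_r,\qquad\omega_r=\sum_{i=0}^{p-1}(1-\xi_r)^i\in[1,p].$$
For $V=(v_1,\dots,v_m)$, let $J_lV=m^{-1/2}\sum_rB_{lr}a_rD_rXv_r$. Let $J$ stack the maps $J_l$, and let $\bar J$ be their average. Let $\Omega$ multiply $v_r$ by $\omega_r$. The weighted joint NTK and its averaged version are
$$H=J\Omega J^\top,\qquad\bar H=\bar J\Omega\bar J^\top=\frac1m\sum_r\omega_r\xi_r^2D_rXX^\top D_r .$$
Condition on masks and an initialization satisfying Lemma 4.

**Step 1: one round.** Write $e_k^l=f_l(W_k)-y$. Stack these into $e_k\in\mathbb{R}^{Nn}$ and put $\ell_k=\|e_k\|^2/N$.

For every $l$, whether drawn or not, let $W^l_{k,t}$ be its local iterates from $W_k$ and $e^l_{k,t}$ their residuals. Put $s^l_k=\tau^{-1}\sum_{t<\tau}e^l_{k,t}$. The map $f_l$ is $\sqrt n$-Lipschitz, and a local step has length at most $\eta\sqrt n\|e^l_{k,t}\|$. Hence
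$$\|e^l_{k,t}-e^l_k\|\le(e^{hn}-1)\|e^l_k\|\le\tfrac18\|e^l_k\|,\qquad\|s_k-e_k\|\le\tfrac18\|e_k\|.\tag{2}$$

Let $c_{lr}$ be the fraction of the workers holding neuron $r$ in round $k$ that drew mask $l$. Set it to zero if no worker holds $r$. Then
$$w_{k+1,r}-w_{k,r}=-\frac{\eta a_r}{\sqrt m}\sum_lc_{lr}\sum_{t<\tau}X^\top D(w^l_{k,t,r})\,e^l_{k,t}.$$
We have $\sum_lc_{lr}\le1$. Write $\mathbb{E}_k$ for expectation given the past. The binomial reciprocal moment, also used by Liao & Kyrillidis (2022), gives
$$\mathbb{E}_kc_{lr}=\frac pNB_{lr}\,\mathbb{E}\frac1{1+\mathrm{Bin}(p-1,\xi_r)}=\frac{\omega_rB_{lr}}N.\tag{3}$$
Put $u_{k,r}=2hm^{-1/2}\sum_lc_{lr}\|e^l_k\|$. By Jensen's inequality,
$$\mathbb{E}_ku_{k,r}^2\le4h^2\omega_r\ell_k/m.\tag{4}$$
A nonzero $c_{lr}$ is at least $1/p$. So every worker's copy of neuron $r$ stays within $p\sqrt n\,u_{k,r}$ of $w_{k,r}$.

**Step 2: stopping time and epochs.** Let $\Xi_k^2=\sum_r\max_{k'\le k}\|w_{k',r}-w_{0,r}\|^2$. Let $\vartheta$ be the first $k$ with $\Xi_k^2+\|e_0\|^2>\gamma m$.

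For $k<\vartheta$ we have $\|e^l_k\|\le C\sqrt{\gamma m}$. Hence every neuron moves by at most $C\sqrt\gamma<\gamma^{1/3}$ during round $k$. Define
$$F_k=\Big\{r:\ \min_i|\langle w_{0,r},x_i\rangle|\le2\gamma^{1/3}\ \text{ or }\ \max_{k'\le k}\|w_{k',r}-w_{0,r}\|>\gamma^{1/3}\Big\}.$$
This set is known before round $k$, and $|F_k|\le\epsilon m/2+\gamma^{1/3}m\le\epsilon m$. A neuron outside $F_k$ has pattern $D_r$ at all local and global iterates up to and including $W_{k+1}$.

Divide time into epochs of length $T=AN$. Condition on the past at the start $k_0<\vartheta$ of an epoch, and put $k_1=\min\{k_0+T,\vartheta\}$. Define the accumulated residuals by $z_{k_0,r}=0$ and
$$z_{k+1,r}=z_{k,r}-\frac{ha_r}{\sqrt m}\sum_lc_{lr}s^l_k .$$
Their increments have norm at most $u_{k,r}$. Set
$$R_r=2\max_{k_0\le k\le k_1}\|z_{k,r}\|+p\sqrt n\max_{k_0\le k<k_1}u_{k,r},\qquad\mathcal R=\sum_rR_r^2,\qquad\Lambda=\mathbb{E}\sum_{k_0\le k<k_1}\ell_k .$$
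An epoch has finitely many outcomes, so all expectations are finite. By Step 1, Lemma 5 applies to neuron $r$ with radius $R_r$. It gives
$$\max_{k_0\le k\le k_1}\|w_{k,r}-w_{k_0,r}\|\le CR_r.\tag{5}$$

**Step 3: separating the common error.** Let $\Delta_k=(X^\top D_rz_{k,r})_r$. This is the displacement that the same residuals would produce with frozen patterns. Define
$$\nu_{k,r}=a_r\big[\sigma(Xw_{k,r})-\sigma(Xw_{k_0,r})-D_rXX^\top D_rz_{k,r}\big],\qquad\zeta_k=\frac1{\sqrt m}\sum_r\xi_r\nu_{k,r}.$$
Then, exactly,
$$e^l_k=e^l_{k_0}+J_l\Delta_k+\zeta_k+\frac1{\sqrt m}\sum_r\Gamma_{lr}\nu_{k,r}.\tag{6}$$
For $k<k_1$, both $\nu_{k,r}$ and $\nu_{k+1,r}$ vanish when $r\notin F_k$. Also $\|\nu_{k,r}\|\le CR_r$ by (5), and $\|\nu_{k+1,r}-\nu_{k,r}\|\le Cu_{k,r}$. Cauchy–Schwarz and (4) give
$$\|\zeta_k\|^2\le C\epsilon\mathcal R,\qquad\mathbb{E}_k\|\zeta_{k+1}-\zeta_k\|^2\le C\epsilon^2\ell_k.\tag{7}$$

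The term $\zeta_k$ appears in all $N$ residuals, so we represent it by a change of weights. Put $Q=\Omega\bar J^\top\bar H^{-1}$, so that $\bar JQ=I$ and $\|Q\|\le C$. Define
$$\hat e_k=e_{k_0}+J(\Delta_k+Q\zeta_k),\qquad\chi_k=e_k-\hat e_k .$$
By (6), $\chi^l_k=m^{-1/2}\sum_r\Gamma_{lr}\nu_{k,r}-(J_l-\bar J)Q\zeta_k$. The stacked map $(J_l-\bar J)_l$ has norm at most $\sqrt{n/m}\,\|\Gamma\|\le C$. Lemma 4(ii) and (7) therefore give
$$\|\chi_k\|^2\le C\sqrt\epsilon\,\mathcal R\qquad(k_0\le k\le k_1).\tag{8}$$

**Step 4: descent.** Let $\varphi_k=\hat e_k^\top H^{-1}\hat e_k$. This is a squared distance to the solutions of a linear system, as in Strohmer & Vershynin (2009). From (3) and the definitions,
$$H^{-1}J\,\mathbb{E}_k[\Delta_{k+1}-\Delta_k]=-\frac hNs_k,\qquad H^{-1}JQv=\frac1N\mathbf 1\otimes\bar H^{-1}v,\qquad J^\top H^{-1}J\preceq\Omega^{-1}.$$
By (4), $\mathbb{E}_k\|\Omega^{-1/2}(\Delta_{k+1}-\Delta_k)\|_F^2\le4nh^2\ell_k$. Expanding the square and using (7), we get
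$$\mathbb{E}_k\varphi_{k+1}-\varphi_k\le-\frac{2h}N\langle\hat e_k,s_k\rangle+C\epsilon\sqrt{\ell_k}\,\frac{\|\hat e_k\|}{\sqrt N}+8nh^2\ell_k+C\epsilon^2\ell_k .$$
Substitute $\hat e_k=e_k-\chi_k$, and use (2) and $8nh\le\frac12$. For small $\epsilon$ the right side is at most
$$-\tfrac54h\ell_k+C\epsilon\ell_k+C\sqrt{\ell_k/N}\,\|\chi_k\|\le-h\ell_k+C\|\chi_k\|^2/N .$$
Lemma 4(i) gives $\varphi_k\le C(N\ell_k+\|\chi_k\|^2)$. Thus, for some $c\in(0,1)$,
$$\mathbb{E}_k\varphi_{k+1}\le\Big(1-\frac cN\Big)\varphi_k-\frac h2\ell_k+\frac CN\|\chi_k\|^2 .$$
Multiply by $\mathbb{I}\{k<\vartheta\}$, take expectations, and use (8). Summing over the epoch gives the first bound below, and iterating gives the second:
$$\Lambda\le C\varphi_{k_0}+CA\sqrt\epsilon\,\mathbb{E}\mathcal R,\qquad\mathbb{E}\big[\varphi_{k_0+T}\mathbb{I}\{k_0+T<\vartheta\}\big]\le e^{-cA}\varphi_{k_0}+CA\sqrt\epsilon\,\mathbb{E}\mathcal R.\tag{9}$$

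**Step 5: bounding the oscillation.** Let $P_k=(h/N)\sum_{k_0\le k'<k}\sum_ls^l_{k'}$. By (3),
$$z_{k,r}=-\frac{a_r\omega_r\xi_r}{\sqrt m}P_k+z'_{k,r}.$$
Here $z'_{k,r}$ is a martingale plus a sum of drifts $-\frac{ha_r\omega_r}{N\sqrt m}\sum_l\Gamma_{lr}s^l_{k'}$.

By Doob's inequality and (4), the squared maxima of the martingales have expected sum at most $C\Lambda$. The drifts of round $k$ have Frobenius norm at most $C\sqrt{\ell_k/N}$. Minkowski's and the Cauchy–Schwarz inequalities, over at most $AN$ rounds, then give
$$\mathbb{E}\sum_r\max_k\|z'_{k,r}\|^2\le CA\Lambda .$$

Next, $\|\bar J\Delta_k+\bar HP_k\|\le C\|z'_k\|_F$. Averaging (6) over $l$ removes the $\Gamma$ term and shows that $\|\bar J\Delta_k\|\le\sqrt{\ell_k}+\sqrt{\ell_{k_0}}+\|\zeta_k\|$. Since $\bar H\succeq cI$, for $k<k_1$,
$$\|P_k\|^2\le C\big(\ell_k+\ell_{k_0}+\|z'_k\|_F^2+\epsilon\mathcal R\big).$$
The last increment of $P$ has squared norm at most $C\ell_{k_1-1}$. By (4), $\mathbb{E}\sum_r\max_ku_{k,r}^2\le C\Lambda$. Altogether,
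$$\mathbb{E}\mathcal R\le CA\Lambda+C\epsilon\,\mathbb{E}\mathcal R.\tag{10}$$

Let $\psi_k=e_k^\top H^{-1}e_k$. Then $\psi_{k_0}=\varphi_{k_0}$, and $\psi_k\le2\varphi_k+C\sqrt\epsilon\,\mathcal R$ by (8). When $A^2\sqrt\epsilon$ is small, (9) and (10) give
$$\mathbb{E}\mathcal R\le CA\psi_{k_0},\qquad\mathbb{E}\big[\psi_{k_0+T}\mathbb{I}\{k_0+T<\vartheta\}\big]\le\big(2e^{-cA}+CA^2\sqrt\epsilon\big)\psi_{k_0}.$$
Choose $A$ and then $\epsilon$ so that the last factor is at most $1/4$. Then fix $\gamma$ as required by Step 2 and Lemma 4.

**Step 6: summing over epochs.** Constants may now depend on $A,\epsilon,\gamma$. Let $Y_i$ be $\psi_{iT}$ plus the value of $\mathcal R$ in epoch $i$. Set $Y_i=0$ if $iT\ge\vartheta$. Step 5 gives $\mathbb{E}Y_i\le C4^{-i}\|e_0\|^2$.

By (5), $\Xi_\vartheta\le C\sum_i\sqrt{Y_i}$. Minkowski's inequality gives $\mathbb{E}\Xi_\vartheta^2\le C\|e_0\|^2$. Over the masks and the initialization, $\mathbb{E}\|e_0\|^2=N(\|y\|^2+\xi n\kappa^2/2)$. Markov's inequality and Lemma 4 now give
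$$\mathbb{P}(\vartheta<\infty\text{ or Lemma 4 fails})\le CN/m+Ce^{-cm}.$$
This is at most $\delta/2$ at the stated width. By Markov's inequality again, $\sum_i2^iY_i\le CN/\delta$ outside a further event of probability $\delta/2$.

On the remaining event $\sum_i\sqrt{Y_i}<\infty$, so $W_k$ converges by (5). Each diagonal block of $H$ has norm at most $pn$, so $\|e^l_{iT}\|^2\le pn\,\psi_{iT}$. For $k$ in epoch $i$, the Lipschitz bound and (5) then give
$$\|e^l_k\|^2\le CY_i\le(CN/\delta)\,2^{-i}.$$
Since $i=\lfloor k/(AN)\rfloor$, the theorem follows. ∎

## E Lemmas for Theorems 1 and 2

**Lemma 1** (Dimension count). *Fix $\epsilon\in(0,1)$ and integers $j,J\ge1$, and let $N/m\to\alpha\in(0,\infty)$. With high probability the following holds. Suppose $S\in\mathbb{R}^{m\times j}$ has rank $j$ and all rows of $BS$ are equal. Suppose row $r$ of $S$ lies in a subspace $V_r\subset\mathbb{R}^j$, and at most $J$ of these subspaces are distinct. Then*
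$$\sum_r\dim V_r\ge(1-\epsilon)jN .$$
*In particular, every nonzero $s$ with $Bs\in\mathbb{R}\mathbf 1$ has at least $(1-\epsilon)N$ nonzero entries.*

*Proof.* We use the sparse/spread decomposition of Rudelson & Vershynin (2008). Constants may depend on $\xi,\alpha,\epsilon,j,J$. By Property 2 we may assume $\|G\|\le C\sqrt m$. After a change of basis in $\mathbb{R}^j$, we may assume $S^\top S=I$. The rows of $GS$ are also equal, so $GS=\mathbf 1v^\top$ with $\|v\|\le C$.

*Solutions are spread.* Fix a unit vector $s$. The difference of two entries of $Gs$ has second moment $2\xi(1-\xi)$ and fourth moment at most $3$. Apply the Paley–Zygmund inequality to $\lfloor N/2\rfloor$ disjoint pairs of rows, followed by Hoeffding's inequality. This gives $\mathrm{dist}(Gs,\mathbb{R}\mathbf 1)\ge c\sqrt m$ with probability at least $1-e^{-cm}$.

The unit vectors with at most $\gamma m$ nonzero entries have a $\gamma$-net of size $\exp(O(\gamma\log(1/\gamma))m)$. Fix a small $\gamma$ and take a union bound. With high probability, every unit $s$ with $Gs\in\mathbb{R}\mathbf 1$ is at distance at least $\gamma$ from all $\gamma m$-sparse vectors. Call $S$ *spread* if $S^\top S=I$ and every unit vector in its column space has this distance property.

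*Small balls.* Fix a spread $S$ with rows $s_r$. At most $\gamma m$ rows have $\|s_r\|^2>j/(\gamma m)$. The other rows therefore satisfy $\sum s_rs_r^\top\succeq\gamma^2I$ and $\sum\|s_r\|^3\le C/\sqrt m$.

Let $G_l$ be a row of $G$. Condition on its entries at the large rows of $S$, and apply Property 4 to the rest. For all $v$ and all $t>0$,
$$\mathbb{P}\big(\|S^\top G_l-v\|\le t\big)\le Ct^j+C/\sqrt m.\tag{11}$$

*Union bound.* Let $\mathcal K$ be the deterministic set of pairs $(S,v)$ such that $S$ is spread, $\|v\|\le C$, and $S$ admits subspaces $V_r$ violating the conclusion. Fix $t\in(0,1)$.

Replace the distinct subspaces by members of fixed finite $t$-nets of the Grassmannians. There are at most $C_tJ^m$ ways to choose and assign them. Projecting the rows onto the new subspaces moves $S$ by at most $t\sqrt j$ in Frobenius norm. The result lies in a ball of radius $\sqrt j$ in a space of dimension at most $(1-\epsilon)jN$. Hence $\mathcal K$ contains a $Ct$-net of itself of size at most $C_tC^mt^{-(1-\epsilon)jN}$, where $C$ does not depend on $t$.

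Suppose $GS=\mathbf 1v^\top$ for some $(S,v)\in\mathcal K$. Then a net point satisfies $\|GS_0-\mathbf 1v_0^\top\|_F\le Ct\sqrt m$. All but $\epsilon N/2$ rows of this matrix have norm at most $Ct$. By (11), for large $m$ this has probability at most $2^N(Ct^j)^{(1-\epsilon/2)N}$.

The total failure probability is at most $C_tC^mt^{\epsilon jN/2}$, which tends to zero for small fixed $t$. The last assertion is the case $j=1$, $J=2$. ∎

**Lemma 2** (From balanced sets to interpolation). *Fix $\epsilon\in(0,1)$, let $N/m\to\alpha\in(0,\infty)$, and let $y$ lie in a sum of $j$ pattern spaces. Outside an event of probability $o(1)$, if the first $\lfloor(1-\epsilon)m\rfloor$ neurons contain $j$ disjoint balanced sets, then $N^*\ge N$.*

*Proof.* Choose $j$ disjoint minimal balanced sets, using only those columns. For such a set $P$, the vectors $g_r$ positively span a subspace of dimension $|P|-1$. Let $Y$ be its orthogonal complement. By Lemma 1, for any fixed $\epsilon'>0$, with high probability $\dim Y\le\epsilon'N+1$.

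Add $\lfloor\epsilon m/j\rfloor$ of the unused last columns to each set. For every $v\ne0$, a fresh column satisfies
$$\mathbb{P}(\langle v,g_r\rangle>0)\ge\tfrac12\min\{\xi,1-\xi\}.$$
Indeed, conditioning on all but one suitable entry shows that $\langle v,b_r\rangle\neq0$ with probability at least $\min\{\xi,1-\xi\}$, and $a_r$ is symmetric.

The half-spaces with normals in $Y$ have VC dimension at most $\dim Y$. For small $\epsilon'$, Property 5 shows that with high probability the added columns meet all of them. Their projections then positively span $Y$. We obtain disjoint sets $P_1,\dots,P_j$, each of which positively spans $\mathbb{R}^N$.

Write $y=\sum_tD_tXv_t$, where $D_t=D(\bar w_t)$ and $X\bar w_t$ has no zero entry. On $P_t$, choose $s_r>0$ with $\sum s_rg_r=0$, and real $u_r$ with $\sum u_rg_r=\mathbf 1$. Set
$$w_r=\sqrt m\,(Ts_r\bar w_t+u_rv_t)\qquad(r\in P_t),$$
and set all other weights to zero. For large $T$, every neuron of $P_t$ has pattern $D_t$. The contribution of $P_t$ to $f_l$ is then
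$$\sum_{r\in P_t}(g_r)_l\,D_tX(Ts_r\bar w_t+u_rv_t)=D_tXv_t$$
for every $l\le N$. Summing over $t$ gives $f_l(W)=y$. ∎

**Lemma 3** (Packing). *Fix an integer $q\ge6$. Draw $(q+1)N$ i.i.d. vectors from any symmetric density on $\mathbb{R}^N$. With probability at least $1-3q^{-1/6}-o(1)$ as $N\to\infty$, they contain at least $q-q^{5/6}-1$ disjoint sets whose convex hulls contain $0$. The $o(1)$ term is uniform in the density.*

*Proof.* It suffices to use a $\mathrm{Poisson}(qN)$ number of vectors, since that number is at most $(q+1)N$ with high probability. Give each vector an independent uniform height in $[0,1]$. Let $\mu$ be the law of the lifted point $z=(g,h)$. It is invariant under $z\mapsto z^*=(-g,h)$.

We remove points in steps and maintain the following invariant. Given the points removed at each earlier step, the remaining points form a Poisson process of intensity $N\lambda_t\,d\mu$. Initially $\lambda_0\equiv q$. Put
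$$M_t=\int\min\{\lambda_t(z),\lambda_t(z^*)\}\,d\mu(z).$$
Stop if $t=q$ or $M_t<q^{2/3}$. Otherwise define
$$s_t(z)=\frac3{M_t}\min\{\lambda_t(z),\lambda_t(z^*)\}.$$
Then $s_t$ is symmetric, $s_t\le\lambda_t$, and $s_t\le3q^{1/3}$.

*One step.* By thinning, split off a batch of intensity $Ns_t\,d\mu$, independent of the other points. The batch has $\mathrm{Poisson}(3N)$ points with a symmetric density. By Property 3, their projections have $0$ in their convex hull with probability $1-o(1)$.

If they do not, remove the whole batch, let $H_t$ be the whole space, and stop with failure. If they do, the lower boundary of the convex hull of the batch almost surely has a unique facet above $0$, with $N+1$ vertices. Remove these vertices. Their projections form one of the desired sets. Let $H_t$ be the open half-space below the facet.

An $(N+1)$-tuple is this facet exactly when its projections have $0$ in their convex hull and no other batch point lies below its affine hull. By Property 6, given the facet, the rest of the batch is Poisson with its intensity restricted to the complement of $H_t$. In both cases the invariant is preserved, with
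$$\lambda_{t+1}=\lambda_t-s_t\mathbb{I}_{H_t}.$$

*The bias is a martingale.* Given the past, $H_t$ and its reflection have the same law. So for each $z$, the difference $\beta_t(z)=\lambda_t(z)-\lambda_t(z^*)$ is a martingale starting at zero. Its squared increment is at most $3q^{1/3}$ times the decrease of $\lambda_t(z)+\lambda_t(z^*)$. These decreases total at most $2q$.

At the final time $T\le q$ we therefore have $\mathbb{E}\beta_T(z)^2\le6q^{4/3}$. Moreover,
$$\int\lambda_T\,d\mu=M_T+\frac12\int|\beta_T|\,d\mu .$$
Hence the number of remaining points, counted on the event $M_T<q^{2/3}$, has expectation at most $(1+\sqrt6/2)q^{2/3}N\le3q^{2/3}N$.

By Markov's inequality, with probability at least $1-3q^{-1/6}-o(1)$ no step fails, and either $T=q$ or at most $q^{5/6}N$ points remain. We started with $(q+o(1))N$ points with high probability, and each step removed $N+1$. Thus $T\ge q-q^{5/6}-1$. ∎

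## F Lemmas for Theorem 3

**Lemma 4** (Initialization). *For every small $\epsilon>0$ and all sufficiently small $\gamma>0$, if $m\ge C_\epsilon N$, then the following hold with probability at least $1-Ce^{-c_\epsilon m}$. The constants $C,c$ do not depend on $\epsilon$ or $\gamma$.*

*(i) $H\succeq cI$ and $\bar H\succeq cI$.*

*(ii) $\|\Gamma\|^2\le Cm$, and $\|\Gamma_F\|^2\le C\sqrt\epsilon\,m$ for every set $F$ of at most $\epsilon m$ columns.*

*(iii) At most $\epsilon m/2$ neurons satisfy $\min_i|\langle w_{0,r},x_i\rangle|\le2\gamma^{1/3}$.*

*Proof.* (i) There are finitely many patterns, and each has positive probability. With probability at least $1-Ce^{-cm}$, each is the initial pattern of at least $cm$ neurons.

The columns $g_r$ are centered and independent of $W_0$. Their covariance is $\Sigma=\xi(1-\xi)I+\xi^2\mathbf 1\mathbf 1^\top$. The sub-Gaussian norm of $\langle g_r,v\rangle$ is at most $C(\|v\|+|\langle\mathbf 1,v\rangle|)\le C\|\Sigma^{1/2}v\|$. Apply Property 2 to the vectors $\Sigma^{-1/2}g_r$. For every pattern $D$ it gives $\sum_{r:D_r=D}b_rb_r^\top\succeq cm\Sigma$. By Property 1,
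$$H\succeq\frac1m\sum_rb_rb_r^\top\otimes D_rXX^\top D_r\succeq c\,\Sigma\otimes I .$$
This gives the first bound. Testing on $\mathbf 1\otimes v/N$ gives the second.

(ii) The matrix $\Gamma$ is $G$ with its columns projected orthogonally to $\mathbf 1$. Property 2 therefore bounds $\|\Gamma\|$. A union bound over the sets of $\lfloor\epsilon m\rfloor$ columns gives $\|\Gamma_F\|^2\le C(N+\epsilon m\log(e/\epsilon))$. This is at most $C\sqrt\epsilon\,m$ when $N\le\epsilon m$.

(iii) Each neuron has this property with probability at most $2n\gamma^{1/3}/\kappa\le\epsilon/4$. Apply Hoeffding's inequality. ∎

The last lemma is deterministic. Its induction resembles the proof of oscillation inequalities for reflected paths (Dai & Williams, 1995).

**Lemma 5** (Oscillation). *Let $w_{k+1}=w_k+\sum_i\theta_{k,i}x_i$ and $z_k\in\mathbb{R}^n$. Suppose that $R\ge0$ satisfies the following for all $k,k',i$:*

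- $|\theta_{k,i}|\le R$ *and* $|z_{k,i}-z_{k',i}|\le R$;
- $\theta_{k,i}=z_{k+1,i}-z_{k,i}$ *whenever* $\langle w_k,x_i\rangle>R$;
- $\theta_{k,i}=0$ *whenever* $\langle w_k,x_i\rangle<-R$.

*Then $\|w_k-w_0\|\le CR$ for all $k$, where $C$ depends only on $X$.*

*Proof.* Call an index $i$ *settled* on $[s,t)$ if $\langle w_k,x_i\rangle>R$ throughout, or $\langle w_k,x_i\rangle<-R$ throughout. We prove by induction on $q$ that there is $A_q$ with the following property: if at most $q$ indices are unsettled on $[s,t)$, then $\|w_k-w_s\|\le A_qR$ for all $k\in[s,t]$. The case $q=n$ is the lemma.

Let $I$ be the set of unsettled indices. The coefficients of a settled index either vanish or telescope. So $w_k-w_s$ is within $nR$ of $\mathrm{span}\{x_i:i\in I\}$. This gives $A_0=n$. By equivalence of norms on the finitely many such spans, it also gives
$$\|w_k-w_s\|\le C_0\Big(R+\max_{i\in I}|\langle w_k-w_s,x_i\rangle|\Big).\tag{12}$$

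For $q\ge1$, let $s'$ be the first time in $[s,t]$ at which some $i\in I$ has $|\langle w_{s'},x_i\rangle|>(A_{q-1}+1)R$. Before $s'$, or throughout if there is no such time, (12) bounds the displacement by $C_0(2A_{q-1}+3)R$. The step into $s'$ adds at most $nR$.

After $s'$, suppose that this index $i$ is settled on $[s',k)$. The induction hypothesis gives $\|w_k-w_{s'}\|\le A_{q-1}R$, so $i$ is still settled at time $k$. This bound therefore persists up to $t$. We may take $A_q=C_0(2A_{q-1}+3)+n+A_{q-1}$. ∎
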